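# Attainable Tail Exponents of Non-Normal Gaussian Kesten Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-normal interactions can give a Kesten process $\mathbf x_{t+1}=A_t\mathbf x_t+\boldsymbol\eta_t$ a heavy tail although every $A_t$ is spectrally stable. We determine how far this effect can go when the matrices form a stationary Gaussian sequence of any dimension and any mean, possibly correlated in time. Two numbers are fixed: a bound $e^\omega$ on the mean norm of $A_t$, and a bound $\varepsilon$ on the relative noise along any one sequence of directions. We prove that the $L^p$ growth rate of the matrix product equals $\max_{x\in\mathbb R}[\Phi(x)-x^2/2p]$, for a subharmonic function $\Phi(z)\le\omega+\ln(1+\varepsilon|z|)$ of one complex variable. Conversely, every such curve is a limit of growth rates of processes in the class. We then find the smallest tail exponent, defined as the order at which stationary moments diverge. Suppose the root mean square of the product decays at rate at least $\delta$. For fixed $\omega,\delta>0$ and $\varepsilon\to0$, the smallest exponent is asymptotic to
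$$\left[\frac{\omega+\delta}{e\,\varepsilon^2\ln(1/\varepsilon)}\right]^{\delta/(\omega+\delta)},$$
and independent nilpotent matrices reach it asymptotically. In the same limit, the largest decay rate compatible with a tail exponent of at most three is asymptotic to $\omega\ln2/\ln\varepsilon^{-2}$.

## 1. Introduction

A linear recursion with random coefficients typically has a power-law stationary distribution. The exponent is the order at which the moments of the matrix product stop decaying [1,2]. In one dimension this gives a scalar equation. With many coupled components it involves arbitrarily long products of non-commuting matrices, and it says little about which exponents can occur.

Troude and Sornette [3,4] proposed that non-orthogonal eigenvectors lower the tail exponent through transient amplification, so that large systems can have heavy tails far from instability. They supported this with two-dimensional calculations, a heuristic large-dimension analysis and simulations. Their proposal raises two questions. Which moment growth curves can a given amount of amplification and noise produce? How heavy can the tail be at a given distance from instability?

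Earlier results address different questions. Power tails are established for random-coefficient autoregressions and multivariate ARCH models [5,6], with an exponent that is implicit in general. Growth rates have been computed for isotropic matrices [7], for special $2\times2$ families [8], and asymptotically for block Anderson transfer matrices [9]. General moment bounds [10] are built from the norms of the factors, so they do not detect decay in the presence of transient amplification. Hypercontractivity compares the $p$th moment with the second [11], at the price of multiplying the entire noise variance by $p-1$. This is costly when the noise is spread over many directions.

We answer both questions for Gaussian matrices. Theorem 1 classifies the moment growth curves up to limits, through subharmonic functions of one complex variable. Theorem 2 gives an explicit lower bound on the tail exponent and shows that it is asymptotically exact for weak noise, including the constant. Neither theorem needs irreducibility or any assumption on eigenvectors. The log-normal ensembles simulated in [3] have non-Gaussian entries and are not covered.

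The main step is to write a moment as a stochastic control problem [12] and then give the control a complex amplitude. Chen [13] proved a related convexity property for exponential moments of convex functions of Gaussian variables. Subharmonicity of growth rates is familiar from Herman's work [14]. Dimension-free inequalities for polynomials were obtained through a different reduction to one variable in [15,16]. Our converse uses Demailly's approximation argument [17], and our extremal potential is the classical one associated with Hermite polynomials [18].

Section 2 sets up the framework and states the results. Section 3 presents a solvable family. Section 4 contains the proofs, Section 5 gives applications, and Section 6 concludes. The standard tools (T1)–(T6) are stated in the Appendix.

## 2. Mathematical Framework

### 2.1 Gaussian Kesten Processes

Let $(A_t)_{t\in\mathbb Z}$ be a stationary sequence of real $N\times N$ matrices whose entries are jointly Gaussian, possibly degenerate. Consider
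$$\mathbf x_{t+1}=A_t\mathbf x_t+\boldsymbol\eta_t ,$$
where the $\boldsymbol\eta_t$ are independent standard Gaussian vectors, independent of the matrices. Write $\|\cdot\|$ for the operator norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. With $\Pi_T=A_T\cdots A_1$, define
$$\gamma_p=\limsup_{T\to\infty}\frac1{pT}\ln\mathbb E\|\Pi_T\|^p,\qquad \alpha=\sup\{p>0:\gamma_p<0\}.\tag{1}$$
The function $\gamma_p$ is nondecreasing, and $\phi(p)=p\gamma_p$ is convex.

Suppose $\gamma_q<0$ for some $q>0$. Given the matrices, the stationary solution is a centered Gaussian vector of total variance $\sum_{T\ge0}\|A_{-1}\cdots A_{-T}\|_{\rm HS}^2$. Its $p$th moment is therefore finite for $p<\alpha$. It is infinite for $p>\alpha$, where convexity gives $\gamma_p>0$. We call $\alpha$ the *tail exponent*. It is the Pareto exponent whenever the tail is a power law.

### 2.2 Amplification and Noise

For $\omega\in\mathbb R$ and $\varepsilon>0$, let $\mathcal K(\omega,\varepsilon)$ be the class of all such processes, in all dimensions, that satisfy
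$$\mathbb E\|A_t\|\le e^\omega,\qquad \operatorname{Var}\Big(\sum_t\mathbf y_t^\top A_t\mathbf z_t\Big)\le e^{2\omega}\varepsilon^2\sum_t|\mathbf y_t|^2|\mathbf z_t|^2\tag{2}$$
for all finitely supported deterministic sequences of vectors $\mathbf y_t,\mathbf z_t$.

The number $\omega$ bounds the amplification in one step. If $A_t$ has spectral radius $\rho_t$ and eigenvector condition number $\kappa_t$, one may take $\omega=\ln\mathbb E[\rho_t\kappa_t]$. For spectrally stable matrices, a mean norm above one is entirely due to non-normality.

For independent matrices, the second condition bounds the weak variance, denoted $\sigma_*^2$ in [19]. It can be small while the total noise is of order one: a normalized Ginibre matrix has weak variance $1/N$. For correlated matrices the condition also requires a bounded power spectrum.

On a finite time interval, write $A_t=M+\Delta_t(g)$, with $g$ standard Gaussian in $\mathbb R^d$ and $\Delta_t$ linear. The standard deviation in (2) is the norm of a linear form in $g$. By duality, the variance condition is equivalent to
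$$\sum_t\|\Delta_t(h)\|^2\le e^{2\omega}\varepsilon^2|h|^2\qquad(h\in\mathbb R^d).\tag{3}$$

### 2.3 Main Results

Call $\Phi:\mathbb C\to[-\infty,\infty)$ *admissible* if it is subharmonic, possibly identically $-\infty$, and
$$\Phi(z)\le\omega+\ln(1+\varepsilon|z|).\tag{4}$$
For any upper semicontinuous $F$ bounded above by a function of linear growth, put
$$\widehat F(p)=\max_{x\in\mathbb R}\Big[F(x)-\frac{x^2}{2p}\Big],\qquad p>0.$$

**Theorem 1 (classification).** *Let $\omega\in\mathbb R$ and $\varepsilon>0$.*

*(a) Every process in $\mathcal K(\omega,\varepsilon)$ has an admissible $\Phi$ such that $\gamma_p=\widehat\Phi(p)$ for all $p>0$.*

*(b) For every admissible $\Phi$, some sequence of processes in $\mathcal K(\omega,\varepsilon)$ has $\gamma_p\to\widehat\Phi(p)$ for all $p>0$. Their dimensions and correlation times may grow.*

*(c) The set of functions $\widehat\Phi$ with $\Phi$ admissible is closed under pointwise limits.*

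In particular, when some $\gamma_q$ is negative,
$$\alpha=\inf\Big\{\frac{x^2}{2\Phi(x)}:\ x\in\mathbb R,\ \Phi(x)>0\Big\}.$$

We measure the distance from instability by the decay rate $\delta$ of a reference moment of order $q$. Given $q,\delta,\varepsilon>0$ and $\omega\ge0$, define $\nu$, the unique root $\Lambda>1$, and $\ell$ by
$$\nu=\omega+\delta,\qquad \Lambda\ln\Lambda-\Lambda-1=\frac{4\nu}{q\varepsilon^2},\qquad \ell=\ln\Lambda-1-\frac1\Lambda=\frac{4\nu}{q\varepsilon^2\Lambda}.\tag{5}$$

**Theorem 2 (smallest tail exponent).**

*(a) Let $\omega\ge0$. Every process in $\mathcal K(\omega,\varepsilon)$ with $\gamma_q\le-\delta<0$ satisfies*
$$\gamma_p\le-\delta+\frac\nu\ell\ln\Big(\frac{2p}q-1\Big)\qquad\text{for }q\le p\le\frac q2(1+\Lambda).\tag{6}$$
*Consequently*
$$\alpha\ge\alpha_*:=\frac q2\big(1+e^{\delta\ell/\nu}\big).\tag{7}$$

*(b) Fix $q,\omega>0$. Let $\varepsilon\to0$, with $\delta=\delta(\varepsilon)>0$ bounded. There are processes in $\mathcal K(\omega,\varepsilon)$ with $\gamma_q\le-\delta$ and $\alpha=(1+o(1))\alpha_*$. Their matrices are i.i.d., and every realization is nilpotent.*

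In the regime of (b), $\ell\sim\ln\varepsilon^{-2}$. If $\delta$ is fixed, then
$$\alpha_*\sim\frac q2\left[\frac{2\nu}{e\,q\,\varepsilon^2\ln(1/\varepsilon)}\right]^{\delta/\nu}.\tag{8}$$

### 2.4 Synthesis

Normal matrices with mean spectral radius below one allow $\omega<0$. Theorem 1 then gives $\gamma_p\le\omega+p\varepsilon^2/2$, so $\alpha\ge2|\omega|/\varepsilon^2$. Non-normality lowers the power of $\varepsilon^{-2}$ from $1$ to $\delta/(\omega+\delta)$, and no further.

## 3. A Solvable Illustration

### 3.1 The Ladder

Take an orthonormal basis $\mathbf e_{i,j}$, with layer index $0\le i\le T$ and height $0\le j\le k$. Fix $0<a\le e^\omega$ and real weights $c_0,\dots,c_k$ with $\sum c_j^2\le1$. With $\mathbf e_{i,k+1}=0$, set
$$A_t\mathbf e_{i,j}=a\,(\mathbf e_{i+1,j}+\varepsilon g_{t,i}\,\mathbf e_{i+1,j+1})\quad(i<T),\qquad A_t\mathbf e_{T,j}=a\,c_j\,\mathbf e_{0,0}.\tag{9}$$
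Different layers have orthogonal images, so $\|A_t\|\le a(1+\varepsilon\max_i|g_{t,i}|)$.

Let $S_j$ be the $j$th elementary symmetric polynomial. After one lap of $T+1$ steps, the vector $\mathbf e_{0,0}$ returns multiplied by
$$X=a^{T+1}\sum_{j=0}^kc_j\,\varepsilon^jS_j(g_{t,0},g_{t+1,1},\dots,g_{t+T-1,T-1}).\tag{10}$$

We drive the ladder in two ways, using independent standard Gaussian variables $\xi_t$.

- *White drive:* $g_{t,i}=(-1)^i\xi_t$. The matrices are i.i.d., and the arguments in (10) are independent.
- *Co-moving drive:* $g_{t,i}=\xi_{t-i}/\sqrt T$. The matrices are stationary, and the arguments in (10) coincide.

For either drive, a shift $h$ of the sequence $(\xi_t)$ gives $\sum_t\max_i|g_{t,i}(h)|^2\le|h|^2$. Hence (3) holds.

Every basis vector reaches the line of $\mathbf e_{0,0}$ within one lap. Successive laps use disjoint variables, and incomplete laps have finite moments. Therefore
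$$\gamma_p=\frac{\ln\|X\|_p}{T+1}.\tag{11}$$

### 3.2 Nilpotent Ladders

Use the white drive, take $T$ even, and let $c_j=0$ for even $j$. Iterating a single matrix $A_t$ replaces the arguments in (10) by $\xi_t,-\xi_t,\dots,\xi_t,-\xi_t$. Their generating function is $\sum_jS_jy^j=(1-\xi_t^2y^2)^{T/2}$, so all odd $S_j$ vanish. Thus $A_t^{2T+2}=0$ for every realization.

For example, $k=1$ and $c_1=1$ give $X=a^{T+1}\varepsilon\sqrt T\,\xi$, with $\xi$ standard Gaussian. For $a\approx e^\omega$, the condition $\gamma_2=-\delta$ allows $T\approx\nu^{-1}\ln(1/\varepsilon)$. The tail exponent solves $\|\xi\|_\alpha=e^{\delta(T+1)}$, which gives $\alpha=\varepsilon^{-2\delta/\nu+o(1)}$.

### 3.3 Synthesis

A ladder amplifies a weak random signal and feeds it back. Over one lap it acts as a scalar Kesten process whose multiplier is a polynomial that we can choose. The next section shows that, up to limits and direct sums, this family exhausts the possible growth curves.

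## 4. General $N$-Dimensional Case

### 4.1 Reduction to One Complex Variable

**Lemma.** *Let $\mathcal F_1\supset\mathcal F_2\supset\cdots$ be nonempty families of subharmonic functions on $\mathbb C$. Suppose $F(z)\le\omega+\ln(1+\varepsilon|z|+r_n)$ for all $F\in\mathcal F_n$, where $r_n\downarrow0$. Then there is an admissible $\Phi$ with*
$$\widehat\Phi(p)=\lim_{n\to\infty}\sup_{F\in\mathcal F_n}\widehat F(p)\qquad\text{for all }p>0.$$

*Proof.* Let $\Psi_n$ be the upper semicontinuous regularization of $\sup\mathcal F_n$. It is subharmonic by (T2) and obeys the same bound. We claim that $\widehat\Psi_n(p)=\sup_{\mathcal F_n}\widehat F(p)$. The inequality $\ge$ is clear.

For the other direction, take a real number $m\ge\sup_{\mathcal F_n}\widehat F(p)$ and a disc of radius $r$ centered at $x\in\mathbb R$. Every $F\in\mathcal F_n$ is at most $m_r=m+(|x|+r)^2/2p$ on the real diameter. It is at most a common constant $C\ge m_r$ on the circle. The maximum principle in each half-disc gives
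$$F\le m_r+(C-m_r)H,$$
where $H$ is the harmonic measure of the semicircle. Since $H(z)\to0$ as $z\to x$, we get $\Psi_n(x)\le m_r$. Letting $r\to0$ proves the claim.

The functions $\Psi_n$ decrease to an admissible $\Phi$. The functions $\Psi_n(x)-x^2/2p$ are upper semicontinuous and tend to $-\infty$ as $|x|\to\infty$, uniformly in $n$. Their maxima therefore decrease to $\widehat\Phi(p)$. ∎

Given admissible functions $\Phi_j$ whose transforms converge, the choice $\mathcal F_n=\{\Phi_j:j\ge n\}$ proves Theorem 1(c).

*Proof of Theorem 1(a).* Fix $T$ and write $A_t=M+\Delta_t(g)$ for $1\le t\le T$. The product $\Pi_T$ extends to a matrix polynomial on $\mathbb C^d$. Set
$$u=\max(\ln\|\Pi_T\|,-T^2).$$
This function is continuous and bounded below, and it is subharmonic on every complex line. For real $g,h$ and complex $z$, submultiplicativity, the arithmetic–geometric mean inequality and (3) give
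$$u(g+zh)\le T\ln\Big(\frac1T\sum_{t=1}^T\|A_t(g)\|+\frac{e^\omega\varepsilon|z||h|}{\sqrt T}+e^{-T}\Big).\tag{12}$$

Realize $g$ as $W_1$, where $W$ is a Brownian motion in $\mathbb R^d$. For each progressively measurable control $v$ normalized by $\mathbb E\int_0^1|v_s|^2ds=T$, define
$$F_{T,v}(z)=\frac1T\,\mathbb E\,u\Big(W_1+z\int_0^1v_s\,ds\Big),\qquad z\in\mathbb C.$$
This is an average of subharmonic functions. It is continuous by dominated convergence, hence subharmonic. By (12) and Jensen's inequality,
$$F_{T,v}(z)\le\omega+\ln\big(1+\varepsilon|z|+e^{-T-\omega}\big).$$

Every control of finite expected energy is a real multiple of a normalized one. The variational formula (T1), applied to $pu$, thus reads
$$\frac1{pT}\ln\mathbb E\,e^{pu(g)}=\sup_v\widehat F_{T,v}(p).\tag{13}$$
Since $0\le e^{pu}-\|\Pi_T\|^p\le e^{-pT^2}$, the upper limit of the left side is $\gamma_p$. Apply the Lemma to the families $\mathcal F_n$ of all $F_{T,v}$ with $T\ge n$. ∎

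### 4.2 Every Admissible Function Occurs

*Proof of Theorem 1(b).* Multiplying the matrices by a constant reduces the problem to $\omega=0$. The case $\Phi\equiv-\infty$ is realized by $A_t=0$. Otherwise $\widehat\Phi$ is finite by (T2), and it is continuous because it is convex in $1/p$.

Fix $p_0>0$, and let $x_0$ attain the maximum defining $\widehat\Phi(p_0)$. The constants $C$ below do not depend on $T$ or $z$.

*Step 1: a polynomial.* Apply (T3) to $(T-2)\Phi$ at $x_0$, with $T\ge3$. This gives an entire function $f$ with $f(x_0)=e^{(T-2)\Phi(x_0)}$. Put $\Phi_T(z)=\max_{|w-z|\le1/T}\Phi(w)$. The mean value inequality for $|f|^2$ on discs of radius $1/T$ yields
$$|f(z)|\le CT(1+|z|)^2e^{(T-2)\Phi_T(z)}\le CT(1+\varepsilon|z|)^T.\tag{14}$$
Hence $f(z)=\sum_{j\le T}f_jz^j$ is a polynomial.

Apply Cauchy's estimate at a radius $R$ for which $\binom Tj(\varepsilon R)^j$ is the largest of the $T+1$ terms of $(1+\varepsilon R)^T$. This gives
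$$|f_j|\le CT^2\binom Tj\varepsilon^j.\tag{15}$$
Now replace each $f_j$ by its real part. This preserves the value $f(x_0)$, the bound (15), and the bound (14) on the real line.

*Step 2: its moments.* Let $\xi$ be standard Gaussian. The variable $\xi/\sqrt T$ has density $\sqrt{T/2\pi}\,e^{-Tx^2/2}$. By (14),
$$\mathbb E|f(\xi/\sqrt T)|^p\le CT^{p+1/2}\,e^{p(T-2)\widehat\Phi_T(p)}\int_{\mathbb R}(1+|x|)^{2p}e^{-x^2}dx.$$
Since $\Phi_T\downarrow\Phi$, we have $\widehat\Phi_T(p)\to\widehat\Phi(p)$, as at the end of the Lemma.

For a lower bound, apply Markov's inequality (T4) on $[x_0-1/T,x_0+1/T]$. It shows that $|f|\ge f(x_0)/2$ on a subinterval of length $1/(2T^3)$. Together, these estimates give
$$\limsup_T\frac1T\ln\|f(\xi/\sqrt T)\|_p\le\widehat\Phi(p)\ \text{ for all }p,\qquad \lim_T\frac1T\ln\|f(\xi/\sqrt T)\|_{p_0}=\widehat\Phi(p_0).\tag{16}$$

*Step 3: the matrices.* Take the ladder with the co-moving drive, $k=T$, and
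$$c_j=\frac{f_j}{T^3\binom Tj\varepsilon^j},\qquad a=\big(1+\varepsilon\,\mathbb E\max_i|g_{t,i}|\big)^{-1}.$$
By (15), $\sum c_j^2\le1$ for large $T$, so the process belongs to $\mathcal K(0,\varepsilon)$. Also $a\to1$, because the expected maximum is $O(\sqrt{\ln T/T})$. The lap multiplier is $X=a^{T+1}T^{-3}f(\xi/\sqrt T)$. By (11), the growth rates $\gamma_p$ satisfy both statements in (16).

Enumerate the positive rationals as $p_1,p_2,\dots$. Form the direct sum of the ladders built for $p_1,\dots,p_n$, with the same $T$ and the same drive. It belongs to $\mathcal K(0,\varepsilon)$, and its growth rate is the maximum of the growth rates of its blocks. Choose $T$ so large that $|\gamma_{p_i}-\widehat\Phi(p_i)|\le1/n$ for all $i\le n$. Monotonicity of $\gamma_p$ and continuity of $\widehat\Phi$ give convergence at every $p$. ∎

### 4.3 Lower Bound on the Tail Exponent

*Proof of Theorem 2(a).* Let $\Phi$ be given by Theorem 1(a). We use only that it is subharmonic and satisfies
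$$\Phi(x)\le-\delta+\frac{x^2}{2q}\ \text{ on }\mathbb R,\qquad \Phi(z)\le\omega+\varepsilon|z|\ \text{ on }\mathbb C.\tag{17}$$
Set $m=2\nu/\ell=q\varepsilon^2\Lambda/2$ and $b=\sqrt{qm/2}$. On the annulus $1\le|w|\le\sqrt\Lambda$, define
$$z=b\Big(w+\frac1w\Big),\qquad U(w)=-\delta+m\Big(\ln|w|+\frac12+\frac12\operatorname{Re}w^{-2}\Big).$$
The function $U$ is harmonic. We compare it with $\Phi(z)$ on the two boundary circles.

*Inner circle.* For $w=e^{i\vartheta}$, the point $z=2b\cos\vartheta$ is real, and
$$U=-\delta+m\cos^2\vartheta=-\delta+\frac{z^2}{2q}\ge\Phi(z).$$

*Outer circle.* For $|w|=\sqrt\Lambda$, we have $\varepsilon|z|=m|1+w^{-2}|$. On this circle, $|1+w^{-2}|-\frac12\operatorname{Re}w^{-2}$ increases with $\operatorname{Re}w^{-2}$, because $|1+w^{-2}|\le2$. Its maximum is therefore $1+1/(2\Lambda)$. Hence
$$\omega+\varepsilon|z|-U\le\nu-\frac m2(\ln\Lambda+1)+m\Big(1+\frac1{2\Lambda}\Big)=\nu-\frac{m\ell}2=0,$$
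with equality at $w=\pm\sqrt\Lambda$.

The maximum principle gives $\Phi(z)\le U(w)$ throughout the annulus. Let $\tilde p=2p/q\in[2,\Lambda+1]$. For real $w$, write $y=w^2\in[1,\Lambda]$ and $x=b(w+1/w)$. Then
$$\Phi(x)-\frac{x^2}{2p}\le-\delta+\frac m2\Big[\ln y+1+\frac1y-\frac{(y+1)^2}{\tilde p\,y}\Big].\tag{18}$$
The bracket has derivative $(y-1)(\tilde p-1-y)/(\tilde p\,y^2)$. Its maximum is $\ln(\tilde p-1)$, attained at $y=\tilde p-1$.

Two ranges of $x$ remain.

- For $|x|\le2b$, the first bound in (17) and $p\ge q$ show that $\Phi(x)-x^2/2p$ is at most the right side of (18) at $y=1$.
- For $|x|\ge b(\sqrt\Lambda+1/\sqrt\Lambda)=q\varepsilon(\Lambda+1)/2\ge p\varepsilon$, the function $\omega+\varepsilon|x|-x^2/2p$ decreases in $|x|$. It is thus at most the right side of (18) at $y=\Lambda$.

This proves (6). Since $\delta\le\nu$ and $e^\ell\le\Lambda$, the number $\alpha_*$ lies in the range of (6). The right side of (6) is negative for $q\le p<\alpha_*$, which proves (7). ∎

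### 4.4 Nilpotent Matrices Reach the Bound

*Proof of Theorem 2(b).* It suffices to work along a sequence $\varepsilon\to0$ on which $\alpha_*$ converges in $[q,\infty]$, and to achieve $\alpha\le e^{2\theta}\alpha_*$ eventually, for each fixed $\theta>0$. Define $p$ by
$$\ln(2p/q-1)=\delta\ell/\nu+2\theta.$$
Then $p\le e^{2\theta}\alpha_*$, and $p$ has a limit $p_\infty\in(q,\infty]$. We construct a process with $\gamma_q\le-\delta$ and $\gamma_p>0$.

Fix a large odd integer $k$. Let $T$ be an even integer within distance one of $k\ell/(2\nu)$. Then $T\to\infty$ and $\varepsilon T\to0$. Write $o_k$ for a quantity that vanishes when first $\varepsilon\to0$ and then $k\to\infty$.

*Step 1: the multiplier.* Let $H_j$ be the monic Hermite polynomials for the standard Gaussian law. Define
$$Q(x)=(q/2)^{k/2}H_k\big(x\sqrt{2/q}\big)=\sum_{j\le k}\beta_jH_j(x),\qquad P=\sum_{j\le k}\beta_j\,j!\,T^{-j/2}S_j(\xi_1,\dots,\xi_T).$$
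Here $\beta_k=1$, and $\beta_j=0$ for even $j$. We claim that
$$\frac2k\ln\|P\|_q\le\ln\frac{kq}{2e}+o_k,\qquad \frac2k\ln\|P\|_p\ge\ln\frac{k(p-q/2)}e+o_k.\tag{19}$$

Let $\xi=T^{-1/2}\sum_i\xi_i$. The variable $j!\,T^{-j/2}S_j$ is the orthogonal projection of $H_j(\xi)$ onto multilinear polynomials. Its squared norm $j!^2\binom TjT^{-j}$ tends to $j!=\|H_j(\xi)\|_2^2$. Thus $P-Q(\xi)\to0$ in $L^2$, and by (T5) in every fixed $L^r$.

By (T5), $|Q(x)|^qe^{-x^2/2}\le((q/2)^kk!)^{q/2}$. Use this for $|x|\le k$, and use $|Q(x)|\le|x|^k$ for $|x|>k$, where the contribution to the integral tends to zero. Stirling's formula gives the first bound in (19).

If $p_\infty<\infty$, integrate over a unit interval around $x=\sqrt{kq/2}\,(w+1/w)$, where $w^2=2p_\infty/q-1$. By (T5) and the evaluation of the bracket in (18), on this interval
$$\frac2k\Big(\ln|Q(x)|-\frac{x^2}{2p_\infty}\Big)=\ln\frac{kq}{2e}+\ln\Big(\frac{2p_\infty}q-1\Big)+o_k.$$
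This gives the second bound.

If $p_\infty=\infty$, take $y=\sqrt{k(p-1)}\to\infty$. Hölder's inequality gives
$$\|P\|_p\,e^{y^2/(2(p-1))}\ge\mathbb E\big[Pe^{y\xi-y^2/2}\big]=\sum_j\beta_j\,j!\binom TjT^{-j}y^j=(1+o(1))\,y^k.$$
The second bound follows again.

*Step 2: the matrices.* Take the white drive and $a=e^\omega/(1+\varepsilon)$. Put
$$B=\Big(\frac{e^\theta kq}{2e}\Big)^{k/2},\qquad \lambda=\frac{k!\,(ae^\delta)^{-(T+1)}}{B\,(\varepsilon\sqrt T)^k},\qquad c_j=\lambda\,\beta_j\,\frac{j!}{k!}\,(\varepsilon\sqrt T)^{k-j}.$$
By (10), the lap multiplier has the law of $e^{-\delta(T+1)}P/B$.

We check the constraint on the weights. By (5), $q\varepsilon^2T/(2k)\sim1/\Lambda$. Hence
$$\frac2k\ln\lambda=-\frac{2\nu T}k-\ln\frac{e\,q\,\varepsilon^2T}{2k}-\theta+o_k=-\ell-1+\ln\Lambda-\theta+o_k=-\theta+o_k.$$
So $\lambda\le1/2$ for large $k$ and small $\varepsilon$. Since $\varepsilon\sqrt T\to0$, we also have $\sum c_j^2=(1+o(1))\lambda^2\le1$. The process belongs to $\mathcal K(\omega,\varepsilon)$, and Section 3.2 shows that its matrices are nilpotent.

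Finally, (19) gives $\|P\|_q\le B$, so $\gamma_q\le-\delta$ by (11). It also gives
$$\frac{2(T+1)}k\,\gamma_p\ge-\frac{\delta\ell}\nu+\ln\Big(\frac{2p}q-1\Big)-\theta+o_k=\theta+o_k>0.$$
Thus $\alpha\le p$. ∎

### 4.5 Complex and Non-Gaussian Entries

Circular symmetry of the noise adds a constraint on the shape of the growth curve.

**Proposition 3.** *If the centered entries of $(A_t)$ are jointly circular complex Gaussian, then $\gamma_p$ is a convex function of $\ln p$.*

*Proof.* Repeat Section 4.1 with $W$ and $v$ in $\mathbb C^d=\mathbb R^{2d}$ and with $\Delta_t$ complex linear. The normalized controls are invariant under $v\mapsto e^{i\vartheta}v$. The right side of (13) therefore equals
$$\sup_v\,\sup_{y\ge0}\Big[\max_{|z|=y\sqrt p}F_{T,v}(z)-\frac{y^2}2\Big].$$
Each term is convex in $\ln p$ by (T2). Suprema and upper limits preserve convexity. ∎

For independent matrices and $q=2$, the order of magnitude in (8) survives beyond the Gaussian case.

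**Proposition 4.** *Let the $A_t$ be independent copies of $A=M+\sum_i\xi_iB_i$. Suppose the vector $(\xi_i)$ is centered, has identity covariance, and satisfies the logarithmic Sobolev inequality $\operatorname{Ent}f^2\le2K\,\mathbb E|\nabla f|^2$. Assume $\mathbb EA^\top A\le e^{2\omega}I$ with $\omega\ge0$, the variance condition in (2), and $\gamma_2\le-\delta<0$. Then for every $R>1$,*
$$\alpha\ge2+\frac{R^{\theta_0}-1}K,\qquad \theta_0=\frac\delta{\nu+(R-1)\varepsilon^2/2}.$$

For fixed $K,\omega,\delta$, the choice $R=1/(\varepsilon^2\ln(1/\varepsilon))$ gives (8) up to a constant factor.

*Proof.* Let $0<\theta<\theta_0$ and $D=e^{2\omega}(1+(R-1)\varepsilon^2)$. Choose $\delta'<\delta$ such that $\mu=D^\theta e^{-2\delta'(1-\theta)}<1$. The positive definite matrix $Y=\sum_{T\ge0}e^{2\delta'T}\,\mathbb E\,\Pi_T^\top\Pi_T$ satisfies $\mathbb EA^\top YA\le e^{-2\delta'}Y$. Put $Z=Y^{1-\theta}$.

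For a unit vector $h$, rotate the coefficients so that $B_1=B(h):=\sum h_iB_i$. Apply (T6) with $C_0=M/\sqrt D$, $C_1=\sqrt{R/D}\,B_1$ and $C_i=B_i/\sqrt D$ for $i\ge2$. Take $X_1=Y/R$ and $X_i=Y$ otherwise. This gives
$$\mathbb EA^\top ZA+(R^\theta-1)\,B(h)^\top ZB(h)\le\mu Z.$$

As a function of $(\xi_i)$, the quantity $|Z^{1/2}A\mathbf x|$ has Lipschitz constant at most $\max_{|h|=1}|Z^{1/2}B(h)\mathbf x|$. For $p=2+(R^\theta-1)/K$, the moment inequality in (T6) therefore yields $\|Z^{1/2}A\mathbf x\|_p^2\le\mu|Z^{1/2}\mathbf x|^2$. Iterating gives $\gamma_p<0$. Let $\theta\uparrow\theta_0$. ∎

## 5. Application

### 5.1 Polymer Stretching in Correlated Flows

In the linear regime, the extension of a polymer obeys $\dot{\mathbf x}=A(t)\mathbf x$, where $A(t)$ is the velocity gradient minus a relaxation rate. Define $\gamma_p$ and $\alpha$ by (1), with $\Pi_T$ the propagator.

**Proposition 5.** *Let $A(t)$ be a real stationary Gaussian matrix process with continuous paths, and let $\sigma_+(A)$ be the largest eigenvalue of $(A+A^\top)/2$. Suppose that $\omega\ge0$ and*
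$$\mathbb E\,\sigma_+(A(t))\le\omega,\qquad \operatorname{Var}\int\mathbf y^\top A\,\mathbf z\,dt\le\varepsilon^2\int|\mathbf y|^2|\mathbf z|^2dt$$
*for all bounded measurable deterministic $\mathbf y(t),\mathbf z(t)$ of compact support. If $\gamma_q\le-\delta<0$, then (6) and (7) hold.*

*Proof.* Fix $\theta>0$ and a large $T$. Replace $A$ on $[0,T]$ by its conditional expectation given the first $d$ elements of an orthonormal basis of its Gaussian space. Jensen's inequality preserves both displayed bounds. As $d\to\infty$, the propagators converge in every $L^p$, by Grönwall's inequality and Fernique's theorem.

The propagator is now an entire function of $g\in\mathbb C^d$. For real $g,h$, differentiating $\ln|\mathbf x|$ gives
$$\ln\|\Pi_T(g+zh)\|\le\int_0^T\sigma_+(A(t;g))\,dt+\varepsilon\sqrt T\,|z||h|.$$
Take $u=\max(\ln\|\Pi_T\|,-J)$ in (13). For large $d$ and $J$, every $F_{T,v}-\theta$ satisfies (17). Section 4.3 then bounds the left side of (13) by the right side of (6) plus $\theta$. Let $J,d\to\infty$, then $T\to\infty$, and finally $\theta\to0$. ∎

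For a Gaussian model of the flow, the tail exponent is thus bounded below in terms of the mean largest strain rate, the noise spectrum and the decay rate of one moment.

### 5.2 Large Networks

Let $A_t=M+\sigma G_t/\sqrt N$, with an arbitrary mean $M$. Suppose the entries of $G_t$ are independent centered stationary Gaussian sequences of unit variance, whose absolute autocovariances sum to at most $\tau$. Since $\mathbb E\|G_t\|\le2\sqrt N$, condition (2) holds whenever $e^\omega\ge\|M\|+2\sigma$, with $\varepsilon^2=e^{-2\omega}\sigma^2\tau/N$.

For fixed positive $\omega,\sigma,\tau,\delta$, the condition $\gamma_2\le-\delta$ therefore forces
$$\alpha\ge c\,(N/\ln N)^{\delta/(\omega+\delta)}$$
for some $c>0$ and all large $N$. With bounded amplification and a fixed mean-square stability margin, the tail exponent diverges with the dimension, however ill-conditioned the eigenvectors are.

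### 5.3 The Inverse Cubic Law

Non-normality is proposed in [3] as an explanation of the exponent $\alpha\approx3$ of financial returns. Gaussian random-coefficient autoregressions, including Gaussian BEKK-ARCH models [6], fall within our framework. For weak noise we can find the largest stability margin that such an exponent allows.

**Corollary 6.** *Fix $\omega>0$ and $0<q<p$. As $\varepsilon\to0$, the supremum of the rates $\delta$ for which some process in $\mathcal K(\omega,\varepsilon)$ has $\gamma_q\le-\delta$ and $\alpha\le p$ is*
$$(1+o(1))\,\frac{\omega\ln(2p/q-1)}{\ln\varepsilon^{-2}}.$$

*Proof.* By (7), such a process has $\delta\ell/(\omega+\delta)\le\ln(2p/q-1)$. Since $\ell$ increases with $\delta$, we have $\ell\ge(1-o(1))\ln\varepsilon^{-2}$ uniformly in $\delta$. This gives the upper bound. Theorem 2(b), applied to any fixed fraction less than one of the stated value, gives the lower bound. ∎

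Take $q=2$, $p=3$ and $\varepsilon^2$ of order $1/N$. An inverse cubic law then requires the system to lie within $(1+o(1))\,\omega\ln2/\ln N$ of mean-square instability.

## 6. Conclusion

For stationary Gaussian matrices with given bounds on amplification and weak variance, the moment growth curves are, up to limits, exactly the transforms of subharmonic functions lying below $\omega+\ln(1+\varepsilon|z|)$. Extremal questions about tails in arbitrary dimension thereby become problems of potential theory in the plane. For the smallest tail exponent, this gives an explicit bound that is asymptotically exact for weak noise.

The results separate two meanings of "far from criticality". Spectral stability does not improve the worst case, since nilpotent matrices reach the smallest exponent asymptotically. Distance from moment instability does constrain the tail. When amplification is bounded and the noise is weak in every direction, a bounded tail exponent is confined to a window of width of order $1/\ln(1/\varepsilon)$ around the instability of any fixed lower moment.

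## Appendix: Analytical Tools

**(T1) Variational formula** [12]. Let $W$ be a standard Brownian motion in $\mathbb R^d$, and let $f$ be Borel and bounded below. Then
$$\ln\mathbb Ee^{f(W_1)}=\sup_v\mathbb E\Big[f\Big(W_1+\int_0^1v_s\,ds\Big)-\frac12\int_0^1|v_s|^2ds\Big],$$
over progressively measurable $v$ of finite expected energy. The bounded case is in [12], and monotone convergence gives this version.

**(T2) Subharmonic functions** [20]. Let a family of subharmonic functions be locally uniformly bounded above. The upper semicontinuous regularization of its supremum is subharmonic. Decreasing limits of subharmonic functions are subharmonic. For $F$ subharmonic on $\mathbb C$, the function $\max_{|z|=r}F(z)$ is convex in $\ln r$. If $F=-\infty$ on a real interval, then $F\equiv-\infty$.

**(T3) Extension from a point** [21]. If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(x_0)>-\infty$, there is an entire $f$ with $f(x_0)=e^{\varphi(x_0)}$ and
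$$\int_{\mathbb C}\frac{|f(z)|^2e^{-2\varphi(z)}}{(1+|z-x_0|^2)^2}\,d^2z\le C,$$
where $C$ is an absolute constant.

**(T4) Markov's inequality.** A polynomial $f$ of degree at most $T$ satisfies $\max_I|f'|\le2T^2|I|^{-1}\max_I|f|$ on every compact interval $I$.

**(T5) Hermite polynomials** [22–24]. For real $y$, $|H_k(y)|\le\sqrt{k!}\,e^{y^2/4}$. The zeros of $H_k$ are symmetric and lie in $(-2\sqrt k,2\sqrt k)$, so $|H_k(y)|\le|y|^k$ for real $y$ outside that interval. By the Plancherel–Rotach formula, locally uniformly in $w>1$,
$$\frac1k\ln\frac{H_k(\sqrt k\,(w+1/w))}{\sqrt{k!}}\longrightarrow\ln w+\frac12+\frac1{2w^2}.$$
On Gaussian polynomials of bounded degree, the $L^r$ norms with $0<r<\infty$ are equivalent, uniformly in the number of variables.

**(T6) Operator and moment inequalities.** Let $X_i\ge0$, $\sum C_i^\top C_i\le I$ and $0<s\le1$. Then $\sum C_i^\top X_i^sC_i\le(\sum C_i^\top X_iC_i)^s$ [25], and $X\mapsto X^s$ is operator monotone. Under the logarithmic Sobolev inequality of Proposition 4, every Lipschitz $f$ satisfies $\|f\|_p^2\le\|f\|_2^2+K(p-2)\operatorname{Lip}(f)^2$ for $p\ge2$ [26].
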